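\documentclass[aps,prl,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{A Short Proof of Bulk Universality for Non-Gaussian Invariant Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of universality for the orthogonal, unitary and
symplectic ensembles with density $P(H)\propto\exp(-N\tr V(H))$. The
potential $V$ is continuous, grows faster than logarithmically, and is $C^2$
near an energy $E$ around which the limiting level density $\rho$ is
continuous and positive. On the scale of the mean spacing at $E$, all level
correlation functions, integrated against test functions, have limits that
depend only on the symmetry class. Apart from the convergence of the global
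density, the proof uses one integration-by-parts formula and the
Pr\'ekopa--Leindler inequality. By eliminating distant levels, we extend the
result to $S$-matrix elements and to parametric correlations, with or without
symmetry breaking. The perturbations are drawn from independent invariant
ensembles with bounded norm, small trace and convergent second moment. These
further limits equal the Gaussian ones at the same value of $V'(E)/\rho(E)$.
\end{abstract}

\maketitle

Random matrices describe the fluctuations of spectra and of cross sections in
nuclei, chaotic cavities and small conductors. The predictions are nearly
always computed with a Gaussian weight, although the physics prescribes only
the symmetry class: orthogonal, unitary or symplectic. Another invariant
weight gives another mean level density. The use of Gaussian ensembles is
therefore justified only if the weight becomes irrelevant once energies are
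measured in units of the mean level spacing.

Following work of Br\'ezin and Zee on the unitary two-point function
\cite{BZ}, Hackenbroich and Weidenm\"uller \cite{HW} derived this
universality for all three classes by supersymmetry and saddle-point
approximations. They included $S$-matrix elements and external parameters.
For the levels, rigorous proofs came from orthogonal polynomials \cite{OP}
and from the analysis of a block of levels with the others frozen \cite{BEY}.
Three later approaches are the natural ones to compare with ours. The first
changes variables to reach the Gaussian ensemble \cite{transport}. It needs a
globally regular potential, sharp estimates of global fluctuations, and the
Gaussian limit \cite{VV}. The second, due to Bourgade and Huang \cite{BH} and
Riabov \cite{Riabov}, turns the loop equations into systems of partial
differential equations and proves uniqueness for these. Ref.~\cite{Riabov}
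states convergence of the levels under the assumptions on $V$ made below. The
third, and the closest to ours, exploits the convexity of the logarithmic
interaction, as Erbar, Huesmann and Lebl\'e did \cite{EHL}. Assiotis
\cite{Assiotis} proved uniqueness of the stationary Gibbs state of finite
energy. He showed that a block has subextensive entropy relative to the
circular ensemble and applied a transport inequality, remarking that
exponential concentration would also suffice. Chabredier and Lebl\'e
\cite{CL} obtained convergence from local laws for the electric energy,
stationarity of the limit points, a variational principle, and the theorem of
Ref.~\cite{EHL}.

Here we prove the result of Ref.~\cite{HW} directly. The outline for the
levels is that of Refs.~\cite{Assiotis,CL}: the levels are rigid, their
statistics is insensitive to translations, and the average over a long block
does not feel the levels outside it. The simplification lies in the last
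step. We compare the block with one whose exterior is the integer lattice and
whose levels are confined to a convex neighborhood of that lattice. The
influence of the exterior is then a product of cross-ratios, which can be
bounded pointwise, and the Pr\'ekopa--Leindler inequality finishes the proof.
No infinite-volume Gibbs state, electric energy, entropy, transport map or
differential equation is needed, and nothing has to be known about the
Gaussian or circular limit. A resolvent estimate then gives the $S$ matrix
and the parametric correlations, for which we know of no earlier rigorous
proof in this generality.

Let $P(H)\propto\exp(-N\tr V(H))$. After $V$ is multiplied by a constant, the
$N$ levels have a joint density proportional to
\begin{equation}
 \prod_{i<j}|\lambda_i-\lambda_j|^\beta\,
 \exp\Big\{-\frac{\beta N}{2}\sum_iV(\lambda_i)\Big\},
 \label{density}
\end{equation}
with $\beta=1,2,4$. We assume that $V$ is continuous and that
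$V(\lambda)/\log|\lambda|\to\infty$ as $|\lambda|\to\infty$. It is classical
\cite{AGZ} that $\mu_N=N^{-1}\sum_i\delta_{\lambda_i}$ then converges weakly,
in probability, to the unique probability measure $\mu$ that minimizes
$\int Vd\mu-\iint\log|\lambda-\lambda'|\,d\mu\,d\mu$. Fix an energy $E$ near
which $V$ is $C^2$ and $\mu$ has a continuous positive density $\rho$. The
support of $\mu$ need not be an interval. Put
\begin{equation}
 d=\frac1{N\rho(E)},\qquad x_i=\frac{\lambda_i-E}{d},\qquad
 a=-\frac{V'(E)}{2\rho(E)}.
\end{equation}
Our first statement holds for every $\beta>0$.

(A) \emph{As $N\to\infty$, the points $x_i$ converge in distribution to a
translation-invariant point process that depends only on $\beta$. Every
correlation function, integrated against a continuous function of compact
support, converges to that of this process.}

For the second statement we write $H$ as a complex matrix of size $\kappa N$,
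where $\kappa\in\{1,2\}$ is the degeneracy of its levels \cite{spin}. Finitely
many real parameters $\alpha_l$ and a fixed number of channels enter through
\begin{equation}
 \cH_\alpha=\frac{H-E}{d}+\sqrt N\sum_l\alpha_lB_l,\qquad
 S_\alpha(\epsilon)=1-2\pi i\,W^\dagger
 (\epsilon-\cH_\alpha+i\pi WW^\dagger)^{-1}W .
 \label{model}
\end{equation}
The first $\kappa k$ rows of $W$ equal $\sqrt N\,W_0$, with $k$ and $W_0$
fixed, and the other rows vanish. The $B_l$ are independent of each other and
of $H$. Each is drawn from an invariant ensemble of real symmetric, imaginary
antisymmetric, complex Hermitian or quaternion self-dual matrices, whose
invariance group contains that of $H$. It may thus preserve or break the
symmetry of $H$. We assume that
\begin{equation}
 \|B_l\|\le C,\qquad |\tr B_l|\le N^{1/4},\qquad N^{-1}\tr B_l^2\to v_l .
 \label{pert}
\end{equation}
The limit is in probability, $v_l$ is a constant, and the inequalities may
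fail with a probability that decays faster than every power of $N$. We shall
check that (\ref{pert}) holds for the ensembles (\ref{density}) with even
potential, which are the perturbations used in Ref.~\cite{HW}.

(B) \emph{Consider a finite product of factors $\tr f(\cH_\alpha)$,
$\tr(\cH_\alpha-z)^{-1}$, elements of $S_\alpha(\epsilon)$, and their complex
conjugates. Each factor has its own fixed $\alpha$ and its own continuous,
compactly supported $f$, non-real $z$, or real $\epsilon$. The average of the
product converges as $N\to\infty$. For given symmetry classes, the limit
depends on $V$ and $E$ only through $a$, and on the distribution of $B_l$ only
through $v_l$.}

For $V=\lambda^2/2$ the number $a=-\pi E/\sqrt{4-E^2}$ takes every real
value, so each limit in (B) is a Gaussian one. The same number appears in
Ref.~\cite{HW} through the real part of the mean resolvent, and is set to zero
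there by the choice of $E$.

Replacing $H$ by $\rho(E)(H-E)$, we may assume $E=0$ and $\rho(0)=1$. Then
$x_i=N\lambda_i$ and $V'(0)=-2a$. Brackets denote the ensemble average,
$\|\cdot\|_p$ is the corresponding $L^p$ norm, and the constants $c,C,C_p$ do
not depend on $N$.

We begin with the integration by parts. Let $0\le\chi\le1$ be smooth, equal to
$1$ near $0$, and compactly supported in an open interval on which $V$ is
$C^2$. For $\im\zeta>0$ put $\phi=\chi/(\lambda-\zeta)$ and
$\theta=(1-\chi)/(\lambda-\zeta)$. Every probability measure $\omega$, with
$m_\omega=\int d\omega/(\lambda-\zeta)$, satisfies the identity
\begin{align}
 \int V'\phi\,d\omega-\iint\frac{\phi(\lambda)-\phi(\lambda')}
 {\lambda-\lambda'}\,d\omega\,d\omega
 &=m_\omega^2-2a\,m_\omega+h_\zeta(\omega),\label{identity}\\
 h_\zeta(\omega)&=\int\frac{\chi V'-V'(0)}{\lambda-\zeta}\,d\omega
 +\iint\frac{\theta(\lambda)-\theta(\lambda')}{\lambda-\lambda'}
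 \,d\omega\,d\omega .\nonumber
\end{align}
In a sector $|\re\zeta|\le C\im\zeta$ we have $|\lambda-\zeta|\ge c|\lambda|$,
so both integrands of $h_\zeta$ are uniformly bounded. As $\zeta\to0$ they
converge, uniformly away from $\lambda=0$. Since $\mu$ has no atom at $0$,
$h_{i\eta}(\mu)$ tends to a real number $h$ as $\eta\downarrow0$, and
$h_{z/N}(\mu_N)\to h$ in probability for fixed $z$. For $\omega=\mu$ the left
side of (\ref{identity}) vanishes, being the first variation of the minimized
functional along the vector field $\phi$. At $\zeta=i\eta\to0$ we have
$\im m_\mu\to\pi$, and therefore $h=a^2+\pi^2$.

For $y=\im z\ge1$ define
\[
 m(z)=\sum_i\frac1{x_i-z},\qquad
 q(z)=(m-a)^2+\pi^2+\Big(\frac2\beta-1\Big)m',\qquad
 \psi_z(x)=\frac{\chi(x/N)}{x-z}.
\]
Let $\Phi$ be a smooth function of the $x_i$, bounded together with its
gradient. Integrating by parts in (\ref{density}), and using (\ref{identity})
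with $\omega=\mu_N$ and $\zeta=z/N$, we get the loop equation
\begin{equation}
 \frac2\beta\Big\langle\sum_i\psi_z(x_i)\,\partial_i\Phi\Big\rangle
 =\big\langle\,[q(z)+r(z)]\,\Phi\,\big\rangle .
 \label{loop}
\end{equation}
The remainder $r(z)=h_{z/N}(\mu_N)-h+(2/\beta-1)N^{-1}\int\theta'd\mu_N$ is
bounded in each sector, uniformly in $N$. For fixed $z$ it tends to zero in
every $L^p$.

Equation (\ref{loop}) has two consequences. The first is rigidity, which we
obtain by the device of Bourgade, Mody and Pain \cite{BMP}. From
$\sum_i|x_i-z|^{-2}=\im m/y$ and $y\ge1$ we have
\begin{equation}
 |m'|\le|m|/y,\qquad |m|^2\le C(1+|q|),\qquad
 |\partial_iq|\le C(1+|m|)\,|x_i-z|^{-2}.
 \label{easy}
\end{equation}
Take $\Phi=\bar q|q|^{p-2}$ with $p$ even. Since $|\psi_z|\le1/y$, H\"older's
inequality gives
$\|q\|_p^2\le\|q\|_p\|r\|_p+C_p(1+\|q\|_p)/y^2$. Moreover
$\pi|m-a-i\pi|\le|(m-a)^2+\pi^2|$, because $\im m>0$. Hence
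\begin{equation}
 \|q(z)\|_p+\|m(z)-a-i\pi\|_p\le C_p\big(1/y+\|r(z)\|_p\big).
 \label{local}
\end{equation}
For $R\ge1$ let $n_R$ be the number of levels in $[-R,R]$, and let
$a_R=\sum_{|x_i|>R}1/x_i$. Comparing term by term with $\re m(iR)$ and
$\im m(iR)$, we find
\begin{equation}
 \frac{n_R}{R}+|a_R|+R\sum_{|x_i|>R}x_i^{-2}\le C|m(iR)| .
 \label{uniform}
\end{equation}
By (\ref{local}), the right side is bounded in every $L^p$, uniformly in $N$
and $R$.

Let $n(s)$ be the number of levels between $0$ and $s$, taken with the sign of
$s$. The relation
$\arctan x=\frac\pi2\operatorname{sgn}x-x/(1+x^2)+O(1/(1+x^2))$ gives
Pleijel's formula \cite{Pleijel},
\[
 \pi n(s)=\im\int_i^{s+i}m(z)\,dz+O\big(|m(i)|+|m(s+i)|\big).
\]
We integrate along two segments that meet at $s/2+i(1+|s|)$ and apply
(\ref{local}). This proves the first of the bounds
\begin{equation}
 \limsup_{N\to\infty}\|n(s)-s\|_p\le C_p\log(2+|s|),\qquad
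 \limsup_{N\to\infty}\|a_R-a\|_p\le C_p\frac{\log 2R}{R}.
 \label{rigid}
\end{equation}
For the second, let $\xi(u)=\mathbf 1_{|u|>1}/u-u/(1+u^2)$. This function is
odd, so $a_R-\re m(iR)=-R^{-1}\int[n(Ru)-Ru]\,d\xi(u)$. Now use (\ref{local})
and the first bound. The limit $N\to\infty$ is dominated, by (\ref{uniform})
and $\xi'(u)=O(u^{-4})$.

The second consequence is translation invariance. As in the Mermin--Wagner
argument \cite{FP}, we spread a translation over many scales; see
Refs.~\cite{CL,Riabov} for versions in infinite volume. Put $Z_y=-iy\,q(iy)$.
For $1\le y\le y'$ use (\ref{loop}) with $z=iy$ and $\Phi=\overline{q(iy')}$.
By (\ref{easy}), (\ref{local}) and the Cauchy--Schwarz inequality,
\[
 |\langle Z_y\bar Z_{y'}\rangle|\le
 Cyy'\Big\langle\sum_i\frac{1+|m(iy')|}{|x_i-iy|\,|x_i-iy'|^2}\Big\rangle+o(1)
 \le C\sqrt{y/y'}+o(1)
\]
as $N\to\infty$. The mean of $Z_y$ over $y=2,4,\dots,2^J$ therefore has $L^2$
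norm at most $CJ^{-1/2}+o(1)$. Fix a smooth $f\ge0$ of compact support, and
let $\Phi_s=\exp\{-\sum_if(x_i-s)\}$. On bounded sets
$-iy\psi_{iy}=1+O(1/y)$ for large $N$. Thus (\ref{loop}) and (\ref{uniform})
give
\[
 \frac{d}{ds}\langle\Phi_s\rangle
 =-\frac\beta2\langle Z_y\Phi_s\rangle+O(1/y)+o(1),
\]
uniformly for bounded $s$. We average over $y$, and let $N\to\infty$ and then
$J\to\infty$. The result is
\begin{equation}
 \langle\Phi_s\rangle-\langle\Phi_0\rangle\longrightarrow0
 \qquad\text{for every }s .
 \label{shift}
\end{equation}

We now come to the central step, which shows that the average of $\Phi_s$ over
a long interval does not depend on $V$. Let $K$ be a large integer,
$D=K^{1/6}$ and $M=K^2$. We always let $N\to\infty$ first and $K\to\infty$
afterwards. Label the levels in increasing order, with $x_{-1}<0\le x_0$. With
probability tending to one,
\begin{equation}
 |x_j-j|\le D\quad(|j|\le M),\qquad
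 \Big|\sum_{|j|>M}\frac1{x_j-u}-a\Big|\le\frac DK\quad(|u|\le2K).
 \label{good}
\end{equation}
Indeed, (\ref{rigid}) with $p=14$ and a union bound give $|n(s)-s|\le D/2$ for
all integers $|s|\le2M$, which implies the first claim. The sum in the second
then differs from $a_M$ by $O(D/M)+O(K)\sum_{|x_j|>M/2}x_j^{-2}$, and
(\ref{uniform}) and (\ref{rigid}) apply.

Freeze all levels except $x_1,\dots,x_{K-1}$, and suppose that the frozen ones
satisfy (\ref{good}). The conditional density of the block is proportional to
(\ref{density}) on $x_0<x_1<\dots<x_K$. We fix its ends by the affine map
$t_j=K(x_j-x_0)/(x_K-x_0)$. The frozen levels with $|j|\le M$ then obey
$|t_j-j|\le4D(1+|j|/K)$. If the block also satisfies (\ref{good}), it lies in
the convex set
\[
 \Omega=\{0=t_0<t_1<\dots<t_K=K,\quad |t_i-i|\le4D\}.
\]
Our reference is the probability measure $\nu$ on $\Omega$ with density
\begin{equation}
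 w(t)\propto\prod_{0\le i<j\le K}(t_j-t_i)^\beta\;
 {\prod_{i,j}}'\,|t_i-j|^\beta .
 \label{reference}
\end{equation}
The primed product runs over $0<i<K$ and the integers
$j\in[-M,M]\setminus[0,K]$. This measure depends only on $\beta$ and $K$.

By (\ref{good}) and $V'(0)=-2a$, the potential and the levels with $|j|>M$
together exert a force $O(D/K)$ on each level of the block. Each of these
levels ranges over a distance $O(D)$, so the corresponding energy varies by
$O(D^2)$ on $\Omega$. Up to a constant factor, the ratio of the conditional
density to $w$ is therefore
\begin{equation}
 e^{O(D^2)}\,{\prod_{i,j}}'\gamma_{ij}^{\,\beta},\qquad
 \gamma_{ij}=\frac{(t_i-t_j)(i-j)}{(t_i-j)(i-t_j)}
 =1+\frac{(t_i-i)(t_j-j)}{(t_i-j)(i-t_j)} .
 \label{cross}
\end{equation}
If $|i-j|\ge CD$ with $C$ large, the last form gives
$\log\gamma_{ij}=O\big(D^2(1+|j|/K)/(i-j)^2\big)$. These terms add up to
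$O(D^2\log K)$. There remain $O(D^2)$ pairs near the ends of the block. For
them all four differences in $\gamma_{ij}$ are $O(D)$, and all except
$t_i-t_j$ have modulus at least $1$. Hence (\ref{cross}) is at most
$e^{CD^2\log K}$ on $\Omega$. It is at least $e^{-CD^2\log K}$ on the subset
$\Omega'$ where $t_1$ and $K-t_{K-1}$ are at least $\delta=K^{-4}$.

The contraction $t_i\mapsto(1-\delta)t_i+\delta i$ maps $\Omega$ into
$\Omega'$. Its Jacobian is $(1-\delta)^{K-1}$, and it multiplies each of the
$O(K^3)$ distances in (\ref{reference}) by at least $1-\delta$. Thus
$\nu(\Omega')\ge1/2$ for large $K$. Dividing the conditional probability of a
set $\Gamma\subset\Omega$ by that of $\Omega'$, we obtain
\begin{equation}
 \operatorname{Prob}(t\in\Gamma\mid\text{frozen levels})
 \le e^{CD^2\log K}\,\nu(\Gamma).
 \label{compare}
\end{equation}

We apply this to the block average
\[
 T(t)=\frac1K\int_{-\infty}^\infty
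 \Big[\exp\Big\{-\sum_{i=0}^Kf(t_i-s)\Big\}-1\Big]ds ,
\]
which depends only on the gaps $g_i=t_i-t_{i-1}$. To vary $g_i$, shift
$t_i,\dots,t_K$ together. Let $f$ be supported in $[-\ell,\ell]$. The
derivative of the integrand vanishes for $s<t_i-\ell$ and is a total
$s$-derivative for $s>t_i+\ell$. In between it is $O(D)$, provided that
$|t_j-j|\le4D$ for all $j$. Any two configurations with this property
therefore satisfy
\begin{equation}
 |T(t)-T(t')|\le\frac{CD}K\sum_i|g_i-g_i'| .
 \label{lip}
\end{equation}
For $t,t'\in\Omega$ put $u_i=(g_i-g_i')/(g_i+g_i')$. The gaps are $O(D)$ and
sum to $K$, so $\sum_i(g_i+g_i')^2\le CKD$. If $|T(t)-T(t')|\ge\eta$, then
(\ref{lip}) and the Cauchy--Schwarz inequality give
$\sum_iu_i^2\ge c\eta^2K/D^3=c\eta^2D^3$. Next apply the inequality between
the arithmetic and geometric means to each distance in (\ref{reference}), and
keep the gain only for nearest neighbors:
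\begin{equation}
 w\Big(\frac{t+t'}2\Big)^2\ge w(t)w(t')\prod_i(1-u_i^2)^{-\beta}
 \ge w(t)w(t')\,e^{c\eta^2D^3}.
 \label{mid}
\end{equation}
The Pr\'ekopa--Leindler inequality \cite{PL} states that nonnegative
integrable functions on a Euclidean space with
$w(\frac{t+t'}2)^2\ge w_1(t)w_2(t')$ for all $t,t'$ satisfy
$(\int w)^2\ge\int w_1\int w_2$. Its use for concentration goes back to
Maurey \cite{Maurey}, and Johnston \cite{Johnston} has applied it with this
midpoint gain to level spacings. Let $c_K$ be a median of $T$ under $\nu$.
Take for $w_1$ the restriction of $w$ to $\{T\le c_K\}$, and for $w_2$ that of
$e^{c\eta^2D^3}w$ to $\{T\ge c_K+\eta\}$. Doing the same for $-T$, we get
\begin{equation}
 \nu(|T-c_K|\ge\eta)\le4e^{-c\eta^2D^3}.
 \label{conc}
\end{equation}

Since $D^3\gg D^2\log K$, Eqs.~(\ref{compare}) and (\ref{conc}) show that
$T(t)-c_K\to0$ in probability in the ensemble (\ref{density}). On the event
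(\ref{good}) the affine map changes the gaps by at most $2D$ in total, and the
ends of the block affect only a length $O(D)$ of the $s$-integral. By
(\ref{lip}), $K^{-1}\int_0^K\Phi_s\,ds=1+T(t)+O(D^2/K)$. Averaging this
bounded quantity and using (\ref{shift}), we arrive at
\begin{equation}
 \lim_{K\to\infty}\limsup_{N\to\infty}
 \Big|\Big\langle e^{-\sum_if(x_i)}\Big\rangle-1-c_K\Big|=0 .
 \label{result}
\end{equation}
The numbers $c_K$ depend only on $\beta$, $f$ and $K$. Hence the Laplace
functional of the levels converges, and its limit is independent of $V$ and
$E$. The moment bounds (\ref{uniform}) give tightness and uniform
integrability, so the point process and its correlation functions converge.
The limit is translation invariant by (\ref{shift}). This proves (A).

We turn to the channels and the external parameters. The perturbation in
(\ref{model}) has a norm of order $\sqrt N$ level spacings. We shall show that
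the distant levels nevertheless act only through the number $a$.

The products in (B) are bounded by a power of $N$, so the exceptional event in
(\ref{pert}) can be discarded. By conditioning we may take
$B_l=U_l^\dagger B_l^0U_l$. Here the $B_l^0$ are deterministic and satisfy
(\ref{pert}), and the $U_l$ are independent and Haar distributed on special
orthogonal, unitary or symplectic groups. In the eigenbasis of $H$, invariance
gives
\[
 \cH_\alpha=X+Y,\qquad Y=\sqrt N\sum_l\alpha_lB_l,\qquad
 W=\Xi\,(\Xi^\dagger\Xi/N)^{-1/2}W_0
\]
in distribution. The matrix $X$ is diagonal, with each $x_i$ repeated $\kappa$
times. The $N\times k$ matrix $\Xi$ has independent standard real, complex or
quaternion Gaussian entries, so that $\Xi^\dagger\Xi/N\to1$. The matrices $X$,
$B_l$ and $\Xi$ are independent.

In the same way, a block of fixed size of $\sqrt NB_l$ has the distribution of
$N^{-1/2}\Theta^\dagger B_l^0\Theta$ with a Gaussian matrix $\Theta$, up to
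factors that tend to $1$. A real linear functional of this matrix is a
Gaussian quadratic form. Its eigenvalues are $O(N^{-1/2})$, its mean is
$O(N^{-1/4})$, and its variance is a fixed multiple of $N^{-1}\tr(B_l^0)^2$.
By the central limit theorem, the block has a Gaussian limit determined by
$v_l$ and the class of $B_l$.

We also need bounds on large blocks. Let $\Pi_j$ project on level $j$, and
$P_R$ on the levels in $[-R,R]$. Schur's lemma, applied to each $B_l$, shows
that the compression of $\langle Y\Pi_jY\rangle$ to the other levels is a
multiple $\sigma$ of the unit matrix, the same for all $j$. Define
\[
 Q=P_{2R}-P_R,\qquad b=X^{-1}Q,\qquad
 \Delta=P_R\,[\,YbY-\sigma(a_R-a_{2R})\,]\,P_R .
\]
Write $\cO(F)$ for a random variable whose $L^p$ norm is at most $C_pF$ for
every $p$, uniformly in $N$ and the scales involved. Then, for $1\le L\le R$,
\begin{equation}
 \|P_RYP_R\|=\cO(R^{1/2}),\qquad \|P_L\Delta P_L\|=\cO(\sqrt{L/R}).
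 \label{blocks}
\end{equation}
To see this, fix $X$. A real function of the $U_l$ with Lipschitz constant
$C\sqrt N$ in the Hilbert--Schmidt metric differs from its mean by more than
$\tau$ with probability at most $2e^{-c\tau^2}$ \cite{Meckes}. Also, the norm
of a Hermitian form in dimension $n$ is at most twice its largest modulus on a
fixed net of $e^{Cn}$ unit vectors $u$. The function $u^\dagger Yu$ has such a
Lipschitz constant and a bounded mean, and $n_R=\cO(R)$ by (\ref{uniform}).
This gives the first bound. The same tail estimate shows that $\sigma$ is
bounded and converges to its value for the limiting Gaussian blocks. For the
second bound let $b_\pm$ be the positive and negative parts of $b$, and let
$F_\pm=|(Rb_\pm)^{1/2}Yu|$ with $u$ in the range of $P_L$. These functions
also have Lipschitz constant $C\sqrt N$. At fixed $X$, the quantity
$Ru^\dagger\Delta u$ is $F_+^2-F_-^2$ minus its mean, and
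$\langle F_\pm^2\rangle\le\sigma n_{2R}$. On the whole net, $F_\pm$ is within
$\cO(L^{1/2})$ of $\langle F_\pm^2\rangle^{1/2}$. Thus $F_\pm^2$ is within
$\cO(\sqrt{LR})$ of its mean, as required.

We now eliminate the distant levels one octave at a time, by an iterated
Feshbach projection \cite{Feshbach}. Fix $z$ with $\im z>0$, and put
$A_R=P_R(Y-\sigma a_R-z)P_R$. Let $G_R$ be the inverse of $X+A_R$ on the range
of $P_R$, extended by zero. Once $R$ exceeds all $|x_i|$, this is the full
resolvent. We have $\|G_R\|\le1/\im z$ and $\|A_R\|=\cO(R^{1/2})$. The
identities $XG_R=P_R-A_RG_R$ and $G_RX=P_R-G_RA_R$ give
\begin{equation}
 \|(1-P_L)G_R\|+\|G_R(1-P_L)\|=\cO(R^{1/2}/L).
 \label{decay}
\end{equation}
Abbreviate $G=G_{2R}$ and $A=A_{2R}$. Multiply $(X+A)G=P_{2R}$ from the left
by $b$ and by $G_R$, and insert the first result into the second:
\begin{align}
 QG-b&=-bAG,\nonumber\\
 P_RG-G_R&=-\sigma(a_R-a_{2R})G_RG-G_RYQG
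 =G_R\Delta G-G_RYb\,(1-AQG).
 \label{step}
\end{align}
By (\ref{blocks}) and (\ref{decay}), $\|bA\|$ and $\|P_RYb\|$ are
$\cO(R^{-1/2})$, while $\|AQG\|$ and $\|\Delta\|$ are $\cO(1)$. Choose
$L=R^{2/3}$ and write
\[
 G_R\Delta G=G_R(P_L\Delta P_L)G+G_R(1-P_L)\Delta G+G_RP_L\Delta(1-P_L)G .
\]
Each term contains a factor of norm $\cO(R^{-1/6})$ and one further resolvent,
which we estimate in the trace norm. Adding the two lines of (\ref{step})
yields
\begin{equation}
 \|G_{2R}-G_R-b\|_{\rm tr}\le
 \cO(R^{-1/6})\big(\|G_R\|_{\rm tr}+\|G_{2R}\|_{\rm tr}\big).
 \label{recursion}
\end{equation}
Let $R$ run over the powers of $2$. Counting dimensions gives
$\|b\|_{\rm tr}=\cO(1)$ and $\|G_R\|_{\rm tr}=\cO(R)$. We insert the latter
bound in (\ref{recursion}), use H\"older's inequality, and sum over the scales
below $R$. This lowers its exponent by $1/6$. After six such steps,
$\|G_R\|_{\rm tr}=\cO(\log2R)=\cO(R^{1/12})$. Summing (\ref{recursion}) over
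the scales from $R$ upwards then gives
\begin{equation}
 \big\|(\cH_\alpha-z)^{-1}-G_R-X^{-1}(1-P_R)\big\|_{\rm tr}=\cO(R^{-1/12}).
 \label{truncate}
\end{equation}

Let $G_R^0$ be $G_R$ with $a_R$ replaced by $a$. The change in trace norm is
at most $C|a_R-a|\,\|G_R\|_{\rm tr}$, which is negligible by (\ref{rigid}). At
fixed $X$, the matrix $\Xi^\dagger X^{-1}(1-P_R)\Xi$ has mean $a_R$, and its
entries have variance $\cO(1/R)$ by (\ref{uniform}). Finally,
$\langle\|\Xi^\dagger\Lambda\Xi\|\rangle\le C\|\Lambda\|_{\rm tr}$ for every
fixed matrix $\Lambda$. Therefore (\ref{truncate}) implies
\begin{equation}
 \tr(\cH_\alpha-z)^{-1}=\tr G_R^0+\kappa a+o(1),\qquad
 \Xi^\dagger(\cH_\alpha-z)^{-1}\Xi=\Xi^\dagger G_R^0\,\Xi+a+o(1)
 \label{final}
\end{equation}
in probability, as $N\to\infty$ and then $R\to\infty$. The right sides involve
only $a$, $\sigma$, the levels in $[-R,R]$, and the corresponding blocks of
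$Y$ and rows of $\Xi$. For fixed $R$ these converge jointly in distribution,
by (A) and the central limit theorem above. (By translation invariance, no
limiting level lies at $\pm R$.) It follows that $\tr(\cH_\alpha-z)^{-1}$ and
$\cK_\alpha(z)=W^\dagger(\cH_\alpha-z)^{-1}W$ converge in distribution,
jointly for finitely many $\alpha$ and $z$. The limit depends only on the data
listed in (B).

To reach real energies, note that both functions have the form
$\sum_j\Lambda_j/(e_j-z)$, where the $e_j$ are the levels of $\cH_\alpha$ and
$\Lambda_j\ge0$. On a bounded set at a fixed distance from the $e_j$, such a
function is bounded by a constant times its norm at $z=i$. By the theorems of
Montel and Skorokhod we may thus assume almost sure, locally uniform
convergence in the upper half-plane. The spectra of the $\cH_\alpha$ then
converge as point configurations. Each limiting spectrum is translation
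invariant in distribution, because $X+s$ also satisfies (\ref{local}) and has
the same limit as $X$. A given real $\epsilon$ is therefore almost surely not
a limiting level. A disc around it is then free of levels for large $N$, and
Vitali's theorem gives the convergence of $\cK_\alpha(\epsilon)$. Now
\[
 S_\alpha(\epsilon)=[1+i\pi\cK_\alpha(\epsilon)]\,
 [1-i\pi\cK_\alpha(\epsilon)]^{-1}
\]
is a bounded continuous function of this Hermitian matrix. The other factors
in (B) are bounded by $C|\tr(\cH_\alpha-i)^{-1}|$, which is $\cO(1)$ by
(\ref{truncate}) with $R=1$. The products are thus uniformly integrable, and
(B) is proved.

It remains to check (\ref{pert}) for a matrix $B$ whose levels have the
density (\ref{density}) with an even potential. Fix all levels but one.
Jensen's inequality on $[-1,1]$ shows that the normalization integral for the
remaining level is at least $e^{-CN}\prod_j(1+|\lambda_j|)^\beta$. Its density
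is therefore at most $e^{CN}(1+|\lambda|)^{\beta N}e^{-\beta NV(\lambda)/2}$.
Hence there is a constant $\ell$ such that $\|B\|>\ell$ has exponentially
small probability. The convergence of $\mu_N$ then gives that of
$N^{-1}\tr B^2$.

For the trace we use the four functions theorem \cite{KR}. It states that
nonnegative integrable functions on a Euclidean space with
$w_1(u)w_2(u')\le w_3(u\vee u')w_4(u\wedge u')$ satisfy
$\int w_1\int w_2\le\int w_3\int w_4$, where $\vee$ and $\wedge$ are the
coordinatewise maximum and minimum. Let $n=\lfloor N^{1/5}\rfloor$. Take two
increasing configurations in $[-\ell,\ell]$ with $\sum_i\lambda_i\le-2\ell n$
and $\sum_i\lambda_i'\ge2\ell n$. For $i\le N-n$, replace $\lambda_{i+n}$ by
the larger and $\lambda_i'$ by the smaller of these two numbers. Both
configurations stay ordered. In the product of their densities the potential
terms are unchanged. The factors between paired levels do not decrease,
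because
\[
 (u_2\vee u_2'-u_1\vee u_1')(u_2\wedge u_2'-u_1\wedge u_1')
 \ge(u_2-u_1)(u_2'-u_1')
\]
for $u_1<u_2$ and $u_1'<u_2'$. The distances to unpaired levels do not
decrease either. In fact the $\lambda_{i+n}$ move up by at least $2\ell n$ in
total, away from each of $\lambda_1,\dots,\lambda_n$. Since all distances are
at most $2\ell$, the product gains a factor of at least $e^{\beta n^2}$. Apply
the theorem in the paired variables and integrate over the others. The two
events have equal probability, as $V$ is even, so each has probability at most
$e^{-\beta n^2/2}$. This proves (\ref{pert}).

In conclusion, one integration-by-parts formula makes the levels rigid and
their statistics translation invariant. Rigidity limits the influence of the
potential on a block of $K$ levels to a factor $\exp(CK^{1/3}\log K)$, while
convexity makes an atypical block average as rare as $\exp(-cK^{1/2})$. This
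gives universality of the level correlations in the bulk. For the $S$ matrix
and for the perturbations (\ref{pert}), the distant levels contribute only the
constant $a$. At equal values of $a$, the limiting correlation functions are
those of the Gaussian ensemble of the same symmetry.

\begin{thebibliography}{99}
\bibitem{spin} Quaternions are written as $2\times2$ complex matrices, so that
$\kappa=2$ in the symplectic case. Real and complex matrices may be tensored
with the unit matrix in spin space. This also gives $\kappa=2$, and allows
spin-orbit coupling as a perturbation.
\end{thebibliography}

\end{document}
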